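# On Finding Patterns and Independent Word Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin showed in 1980 that a longest one-variable pattern common to a set of strings can be found in polynomial time, and left open the case of $k$ variables. We prove that, under the Exponential Time Hypothesis, her question is equivalent to another old one. The problem is solvable in polynomial time for every fixed $k$ if and only if *independent systems of word equations* in every fixed number of unknowns have bounded size. The same condition decides the consistency problem and proper PAC learning. Under an assumption on juntas it decides agnostic learning with arbitrary hypotheses, and with no assumption it decides whether the VC dimension is logarithmic in the length of the examples. The equivalence is quantitative. It implies that the degree of any polynomial-time algorithm for Angluin's problem must be exponential in $k$, although membership can be tested in time $n^{O(k)}$.

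**Keywords:** Computational Learning, Pattern Languages, Word Equations

## 1. Introduction

One of the oldest algorithmic questions in learning theory is how to find a pattern that accounts for a given set of strings. A *pattern* is a word of constants and variables, such as $x01yx$, and it generates the strings obtained by substituting nonempty words for its variables. Angluin (1980) gave a polynomial-time algorithm that finds a longest one-variable pattern generating a given sample. Whether this is possible for a fixed number $k\ge 2$ of variables has remained open.

With unboundedly many variables, membership is NP-complete (Angluin, 1980), consistency is $\Sigma_2^p$-complete (Ko & Tzeng, 1991), and PAC learning is hard (Schapire, 1990). These results say little about fixed $k$, where membership takes time $n^{O(k)}$. Ko and Hua (1987) showed that the direct generalization of Angluin's algorithm to two variables meets an NP-complete subproblem, but this does not make pattern finding itself hard. Kearns and Pitt (1989) learn $k$-variable patterns by *unions* of patterns, when the substitutions come from a product distribution.

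Our starting point is the approach of Kushilevitz and Roth (1996), which learns a class by listing polynomially many *explanations* of each example. They apply it to patterns with a constant total number of variable occurrences, where a string is generated by only polynomially many patterns. Once variables may repeat freely, a string can be generated by exponentially many patterns. It still admits only polynomially many *substitutions*, and we take these as the explanations.

The question then becomes how many explained examples are needed to determine a set of candidate patterns. Two patterns agree under a substitution exactly when the substitution solves the word equation between them. Hence examples of which none is redundant give a system of equations of which none is redundant. Such a system is called *independent*.

Let $\tau(k)$ be the supremum of the sizes of independent systems in $k$ unknowns. Every such system is finite (Albert & Lawrence, 1985; Guba, 1986). Whether $\tau(k)$ is finite is a well-known problem that goes back to Culik and Karhumäki (1983). It is known that $4\le\tau(3)\le18$ (Hamai, 2026; Nowotka & Saarela, 2022), and we know of no finite bound for any $k\geq4$.

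We show that large independent systems are the only obstacle to enumerating explanations, and that they are an obstacle to every other algorithm as well.

**THEOREM 1** *The following statements are equivalent.*

- *(a) $\tau(k)$ is finite for every $k$.*
- *(b) For every $k$, the ways in which $k$-variable patterns can label a sample can be listed in polynomial time.*
- *(c) For every $k$, the VC dimension of $k$-variable patterns on strings of length at most $n$ is $O(\log n)$.*

*They imply each of the following statements.*

- *(d) For every $k$, the $k$-variable pattern-finding problem is solvable in polynomial time.*
- *(e) For every $k$, the $k$-variable consistency problem is solvable in polynomial time.*
- *(f) For every $k$, the $k$-variable patterns are properly PAC-learnable.*
- *(g) For every $k$, the $k$-variable patterns are agnostically learnable.*

*Under the Exponential Time Hypothesis, each of (d), (e) and (f) implies (a). Under the junta assumption, (g) implies (a).*

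The proofs are quantitative. Under the Exponential Time Hypothesis, for large even $k$, the best exponent for (d), (e) and (f) lies between
$$\Omega\big(\tau(k/2-2)\big)\qquad\text{and}\qquad O\big(k\,\tau(k+2)\big).$$
We do not decide whether $\tau$ is finite, so we do not settle Angluin's question outright. We do rule out the answer that one would first hope for. The exponent is at least $\Omega(2^{k/2})$, so no algorithm runs in time $n^{\mathrm{poly}(k)}$, even over the binary alphabet.

Section 2 gives the definitions and the two assumptions. Section 3 presents the algorithm, and Section 4 the lower bounds. Section 5 treats noisy labels and completes the proof of Theorem 1. Section 6 discusses what remains open.

## 2. Preliminaries

Strings are over $\{0,1\}$.$^1$ We write $[q]=\{1,\dots,q\}$, and logarithms are to base 2. A *factor* of a word is a contiguous subword.

A *$k$-variable pattern* is a nonempty word over $\{0,1,x_1,\dots,x_k\}$. Not every variable has to occur. A *substitution* $\sigma$ maps each variable to a nonempty word, fixes the constants, and extends to patterns by concatenation. The *language* $L(\pi)$ of a pattern $\pi$ is the set of all strings $\sigma(\pi)$.

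The *pattern-finding problem* asks for a longest $k$-variable pattern whose language contains a given nonempty finite set of nonempty strings. The *consistency problem* asks whether some $k$-variable pattern generates all of a given set of positive examples and none of a given set of negative examples. An algorithm has *exponent* $c$ if it runs in time $O(s^c)$ on inputs of size $s$.

A learner receives independent labeled examples of length at most $n$ from an arbitrary distribution. In *PAC learning* (Valiant, 1984) the labels are given by a $k$-variable pattern, and the learner must, with probability at least $2/3$, output a hypothesis of error at most $\epsilon$. The learner is *proper* if the hypothesis is a $k$-variable pattern. In *agnostic learning* (Kearns, Schapire, & Sellie, 1994) the labels are arbitrary, and the error must exceed that of the best $k$-variable pattern by at most $\epsilon$. There the hypothesis may be any circuit. A learner has *exponent* $c$ if it runs in time $O((n/\epsilon)^c)$, and *learnable* means learnable with a finite exponent.

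A *word equation* $u=v$ is a pair of nonempty words over a set of unknowns, with no constants. A substitution $\sigma$ *solves* it if $\sigma(u)=\sigma(v)$.

**Definition.** Equations $u_1=v_1,\dots,u_t=v_t$ are *independent* if there are substitutions $\sigma_1,\dots,\sigma_t$ such that
$$\sigma_i(u_e)=\sigma_i(v_e)\quad\Longleftrightarrow\quad i\ne e .$$
We let $\tau(k)$ be the supremum of $t$ over all independent systems in $k$ unknowns.$^2$

We use the *Exponential Time Hypothesis* (ETH) for randomized algorithms. By Impagliazzo, Paturi and Zane (2001), it implies that for some $\delta>0$ no such algorithm decides 3-colorability of $\nu$-vertex graphs in time $O(2^{\delta\nu})$. We need the following standard consequence.

> (∗) There are $\kappa>0$ and $t_0$ such that, for each $t\ge t_0$, no randomized algorithm decides in time $O(q^{\kappa t})$ whether a $q$-vertex graph has a $t$-clique.

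To derive it, split the $\nu$ vertices into $t$ nearly equal groups. Take the proper colorings of the groups as new vertices, and join compatible colorings of different groups. The new graph has $O(3^{\nu/t})$ vertices, and its $t$-cliques are the 3-colorings.

A *$t$-junta* is a boolean function of $\nu$ variables that depends on at most $t$ of them. The *junta assumption* says that there is no constant $c$ such that, for every fixed $t$, the $t$-juntas are PAC-learnable in time $O((\nu/\epsilon)^c)$. The known algorithms take time $\nu^{\Omega(t)}$ even under the uniform distribution (see Mossel, O'Donnell, & Servedio, 2004). This assumption is used only for statement (g).

## 3. The Pattern-Finding Problem

In this section we show that a bound on $\tau(k+2)$ allows us to list every behavior of the $k$-variable patterns on a sample. Fix a sample $S$ of $m$ strings, each of length at most $n$.

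**Definition.** An *explanation* of $w\in S$ is a pair $(w,\sigma)$, where $\sigma$ maps each of $x_1,\dots,x_k$ to a nonempty factor of $w$. A pattern $\pi$ *fits* $(w,\sigma)$ if $\sigma(\pi)=w$. For a nonempty set $J$ of explanations, $V(J)$ is the set of patterns that fit every member of $J$.

There are at most $M=mn^{2k}$ explanations. A string $w\in S$ belongs to $L(\pi)$ if and only if $\pi$ fits some explanation of $w$.

The first lemma plays the role of the spanning sets used for intersection-closed classes by Helmbold, Sloan and Warmuth (1990).

**LEMMA 1** *If $V(J)\neq\emptyset$, then $V(J)=V(J')$ for some nonempty $J'\subseteq J$ with $|J'|\le\tau(k+2)$.*

**Proof:** Let $J'=\{(w_1,\sigma_1),\dots,(w_t,\sigma_t)\}$ be a minimal nonempty subset of $J$ with $V(J')=V(J)$. We may assume $t\ge2$. Fix $\pi\in V(J')$. By minimality, for each $e$ there is a pattern $\pi_e$ that fits every member of $J'$ except the $e$-th. Since $\sigma_i(\pi)=w_i$ for all $i$, we have $\sigma_i(\pi)=\sigma_i(\pi_e)$ exactly when $i\neq e$.

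Regard $0$ and $1$ as two more unknowns, which every $\sigma_i$ maps to the letters $0$ and $1$. The equations $\pi=\pi_e$ then form an independent system in $k+2$ unknowns. ■

The set $V(J)$ may be exponentially large. It can nevertheless be counted, using a version of the pattern automata of Angluin (1980). Let $\#(J,\alpha,\lambda)$ be the number of patterns in $V(J)$ that have length $\lambda$ and begin with the word $\alpha$.

**LEMMA 2** *The number $\#(J,\alpha,\lambda)$ can be computed in time $|J|\,n^{O(k)}$.*

**Proof:** We may assume $\lambda\le n$. Build a graph whose vertices are the vectors $v=(v_0,\dots,v_k)$ of nonnegative integers with sum at most $\lambda$. Such a vector records how many constants, and how many copies of each variable, have been read. Its *position* in $(w,\sigma)$ is $v_0+\sum_r v_r|\sigma(x_r)|$.

For each symbol $\xi$, add an edge labeled $\xi$ that increases the corresponding entry of $v$ by one, provided that for every $(w,\sigma)\in J$ the word $\sigma(\xi)$ occurs in $w$ immediately after the position of $v$. The patterns of length $\lambda$ in $V(J)$ correspond bijectively to the paths of length $\lambda$ from the origin to a vertex whose position is $|w|$ in every $(w,\sigma)\in J$. The graph is acyclic, so the paths that begin with $\alpha$ can be counted by dynamic programming. ■

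**THEOREM 2** *Suppose that $b=\tau(k+2)$ is finite. Then there are at most $(mn^{2k})^b$ nonempty sets of the form $S\cap L(\pi)$, where $\pi$ is a $k$-variable pattern. They can be listed in time $(mn)^{O(kb)}$, each with a longest pattern that realizes it.*

**Proof:** The *type* of a pattern is the set of explanations that it fits. The type of $\pi$ determines $S\cap L(\pi)$, so it suffices to list the nonempty types.

For a nonempty set $J$ of explanations, let
$$\mathrm{cl}(J)=\{e: V(J\cup\{e\})=V(J)\}.$$
This set can be computed by comparing the counts of Lemma 2. Let $\mathcal T$ consist of the sets $\mathrm{cl}(J)$ with $1\le|J|\le b$ and $V(J)\ne\emptyset$. Then $|\mathcal T|\le M^b$.

Every nonempty type belongs to $\mathcal T$. Indeed, let $T$ be the type of $\pi$. Lemma 1 gives $J\subseteq T$ with $|J|\le b$ and $V(J)=V(T)$. Every pattern in $V(J)$ fits all of $T$, so $T\subseteq\mathrm{cl}(J)$. Since $\pi\in V(J)$, the pattern $\pi$ fits all of $\mathrm{cl}(J)$, so $\mathrm{cl}(J)\subseteq T$.

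It remains to decide which members of $\mathcal T$ are types, and to find patterns for them. Let $\#^{=}(T,\alpha,\lambda)$ count the patterns of type exactly $T$ that have length $\lambda$ and begin with $\alpha$. A pattern lies in $V(T)$ if and only if its type contains $T$. Hence, for $T\in\mathcal T$,
$$\#(T,\alpha,\lambda)=\sum_{T'\in\mathcal T,\ T'\supseteq T}\#^{=}(T',\alpha,\lambda).$$
Processing $\mathcal T$ in order of decreasing size gives all the numbers $\#^{=}(T,\alpha,\lambda)$ for any given $\alpha$ and $\lambda$.

Taking $\alpha$ empty tells us which types occur with which lengths. To construct a pattern of a given type and length, extend $\alpha$ one symbol at a time, keeping the count positive. The total time is polynomial in $M^b$ and $n^k$. ■

The empty subset of $S$ is always realized, by the pattern $0^{n+1}$.

**COROLLARY 1** *If $\tau(k+2)$ is finite, then pattern finding, consistency, proper PAC learning and agnostic learning for $k$ variables all have exponent $O(k\,\tau(k+2))$. The VC dimension on strings of length at most $n$ is at most $(2k\,\tau(k+2)+o(1))\log n$.*

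**Proof:** Pattern finding and consistency are read off the list. For learning, note that the patterns define at most $(k+2)^{n+1}$ different functions on strings of length at most $n$. A sample of size $O(n\log(k+2)/\epsilon^2)$ therefore estimates all their errors within $\epsilon/2$, with probability at least $2/3$. We output a listed pattern with the fewest errors on the sample.

Finally, if $m$ strings are shattered, then $2^m\le 1+(mn^{2k})^{\tau(k+2)}$, which gives the last claim. ■

**Example:** Nowotka and Saarela (2022) proved that an independent system in three unknowns has at most 18 equations. Hence, with no assumption, one-variable patterns have VC dimension $O(\log n)$, and a one-variable pattern with the fewest errors on an arbitrarily labeled sample can be found in polynomial time. □

## 4. Lower Bounds

We now show that every independent system can be turned into hard instances. Throughout this section the system is fixed, and constants in the $O$-notation may depend on it.

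Call a binary word *clean* if it begins and ends with $0$ and has no factor $11$. A concatenation of clean words is clean. For $j\ge2$, the *mark* $d_j$ is the word $01^j0$. We use the following fact repeatedly: in a concatenation of clean words and marks, the only occurrences of $d_j$ are the displayed copies of $d_j$.

The basic construction stores $t$ numbers in one word, in such a way that the $i$-th substitution reveals the $i$-th number and nothing else.

**LEMMA 3** *Let $t\le\tau(k)$ be an integer, and let $X$ be a set of $k+1$ variables. There are distinct substitutions $\sigma_1,\dots,\sigma_t$, mapping $X$ to clean words, with the following property. For every power of two $q\geq2$, one can efficiently construct words $P_a\in X^+$ for $a\in[q]^t$, and clean words $A_i(b)$ for $i\in[t]$ and $b\in[q]$, all of length $O(\log q)$, such that:*

1. *the number of occurrences of each variable in $P_a$ does not depend on $a$;*
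2. *$\sigma_i(P_a)=A_i(a_i)$;*
3. *each map $A_i$ is injective.*

**Proof:** Take an independent system $u_e=v_e$, $e\in[t]$, in $k$ unknowns, with substitutions $\sigma_1,\dots,\sigma_t$. These are distinct, since they solve different equations. Add a variable $x$, which every $\sigma_i$ maps to a new letter. Put
$$U_e^0=u_e\,x\,v_e,\qquad U_e^1=v_e\,x\,u_e .$$
These two words contain each variable equally often. The new letter occurs once in each of their images. Hence $\sigma_i(U_e^0)=\sigma_i(U_e^1)$ if and only if $\sigma_i(u_e)=\sigma_i(v_e)$, that is, if and only if $i\ne e$.

Identify $[q]$ with $\{0,1\}^{\log q}$, write $a_{e,j}$ for the $j$-th bit of $a_e$, and let
$$P_a=\prod_{e=1}^{t}\ \prod_{j=1}^{\log q}U_e^{a_{e,j}} .$$
Property 1 is immediate. In $\sigma_i(P_a)$, the positions of the blocks do not depend on $a$. The blocks with $e\neq i$ do not depend on $a$ either, and the blocks with $e=i$ determine the bits of $a_i$. This gives properties 2 and 3.

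Finally, encode the $j$-th letter of the alphabet used so far by $0(10)^j$, for $j\ge1$. This makes all the images clean. The encoding is injective, because codewords meet exactly where two zeros are adjacent. ■

### 4.1. Disjunctions and the VC Dimension

With four more variables, a pattern can look up its stored numbers in a list.

**LEMMA 4** *In the setting of Lemma 3, there are $(k+5)$-variable patterns $\rho_a$ for $a\in[q]^t$, and efficiently constructible strings $w(R)$ of length $O(q\log q)$ for $R\subseteq[t]\times[q]$, such that*
$$w(R)\in L(\rho_a)\quad\Longleftrightarrow\quad (i,a_i)\in R\ \text{ for some } i .$$

**Proof:** Write $X=\{x_1,\dots,x_{k+1}\}$. Let $H=x_1d_2x_2d_2\cdots d_2x_{k+1}$ and $H_i=\sigma_i(H)$. The word $H_i$ has exactly $k$ occurrences of $d_2$, so any substitution that maps $H$ to $H_i$ agrees with $\sigma_i$ on $X$. In particular, the words $H_i$ are distinct. Define
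$$\rho_a=y'\,d_3Hd_3\,z'\ d_6\ y\,d_4Hd_5P_ad_4\,z,$$
$$w(R)=0\,d_3\Big(\prod_{i\in[t]}H_id_3\Big)0\ \ d_6\ \ 0\,d_4\Big(\prod_{(i,b)\in R}H_i\,d_5\,A_i(b)\,d_4\Big)0 .$$
If $(i,a_i)\in R$, use $\sigma_i$ on $X$ and let $y',z',y,z$ absorb the rest of the string.

Conversely, suppose that $\sigma(\rho_a)=w(R)$. The unique $d_6$ splits both words into a left part and a right part. On the left, $\sigma(H)$ lies between two copies of $d_3$. It is also a factor of the right part, which contains no $d_3$. The two copies are therefore consecutive, and $\sigma(H)=H_i$ for some $i$.

Thus $\sigma$ agrees with $\sigma_i$ on $X$, and the right part contains $d_4H_id_5A_i(a_i)d_4$. The word between these two copies of $d_4$ must be one entry of the list. Since the words $H_i$ are distinct and $A_i$ is injective, $(i,a_i)\in R$. ■

**THEOREM 3** *For every integer $t\le\tau(k)$, the $(k+5)$-variable patterns have VC dimension at least $(t-o(1))\log n$ on strings of length at most $n$.*

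**Proof:** For $i\in[t]$ and $j\in[\log q]$, let $R_{i,j}$ consist of the pairs $(i,b)$ such that the $j$-th bit of $b$ is 1. Then $w(R_{i,j})\in L(\rho_a)$ if and only if $a_{i,j}=1$. These $t\log q$ strings are therefore shattered, and their length is $O(q\log q)$. ■

For comparison, the VC dimension of pattern languages on strings of unrestricted length was studied by Mitchell et al. (1999), and logarithmic bounds for the patterns "contains a given factor" are due to Golovnev et al. (2019).

### 4.2. Hardness of Finding a Pattern

In Lemma 4 we chose the patterns ourselves. An algorithm for pattern finding may use its variables in any way it likes, so the sample must now force the form of the pattern.

**THEOREM 4** *Let $t$ be an integer with $2\le t\le\tau(k)$, and let $K=2k+4$. If pattern finding, consistency or proper PAC learning for $K$ variables has exponent $c\ge1$, then $t$-cliques in $q$-vertex graphs can be detected in randomized time $O(q^{3c})$.*

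**Proof:** Let $G$ be a graph on $[q]$. By adding isolated vertices we may assume that $q$ is a power of two. For $i\neq j$, let $E_{ij}$ be the set of ordered pairs of adjacent vertices, and let $E_{ii}=\{(b,b):b\in[q]\}$.

Put $g=k+1$ and $m=2g$. Take two copies of the construction of Lemma 3, one on $X=\{x_1,\dots,x_g\}$ with words $P_a$, and one on $X'=\{x_{g+1},\dots,x_m\}$ with words $P'_a$. We write $\sigma_i$ for the substitution on either copy. Let
$$\Delta=2(|P_a|+1),\qquad D=1^{2\Delta}.$$
For $Q\in X^+$ and $Q'\in (X')^+$, define the $K$-variable pattern
$$\Pi(Q,Q')=D\,x_1\,D\,x_2\cdots D\,x_m\,D\ \ y\,d_2\,Q\,d_3\,Q'\,d_2\,z\ \ D. \tag{1}$$
Let $\pi_a=\Pi(P_a,P'_a)$. Its length $\lambda=O(\log q)$ does not depend on $a$. We call the part between the $r$-th and the $(r+1)$-st copy of $D$ the *$r$-th field*.

The sample consists of three kinds of strings.

- For $\beta\in\{0,1\}^4$, the string $W_\beta$ is the image of $\pi_a$ when all of $X$ is mapped to $\beta_1$, all of $X'$ to $\beta_2$, $y$ to $\beta_3$, and $z$ to $\beta_4$. We write $W_0$ for $W_{0000}$.
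- For $s\in[m]$ and $j\in\{2,3\}$, the string $W_{s,j}$ is the image of $\pi_a$ when $x_s$ is mapped to $0^j$ and every other variable to $0$.
- For $i,j\in[t]$, the string $C_{ij}$ is
$$D\sigma_i(x_1)\cdots D\sigma_i(x_g)\ D\sigma_j(x_{g+1})\cdots D\sigma_j(x_m)\ D\ 0\,d_2\Big(\prod_{(b,b')\in E_{ij}}A_i(b)\,d_3\,A_j(b')\,d_2\Big)0\ D .$$

By property 1 of Lemma 3, the strings of the first two kinds do not depend on $a$. The sample has size $O(q^2\log q)$.

If $a_1,\dots,a_t$ form a clique, then $\pi_a$ generates the whole sample. For $C_{ij}$, use $\sigma_i$ on $X$ and $\sigma_j$ on $X'$, and let $y$ and $z$ absorb everything in the last field except the entry for $(a_i,a_j)$ and its surrounding marks.

Conversely, let $\pi$ be a $K$-variable pattern of length at least $\lambda$ that generates the whole sample. We show in three steps that $G$ has a $t$-clique.

*Step 1: The shortest strings.* Each $W_\beta$ has length $\lambda$. Hence $|\pi|=\lambda$, and the substitution that produces $W_\beta$ maps every variable of $\pi$ to a single letter.

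The *column* of a position is the function that maps $\beta$ to the letter of $W_\beta$ at that position. Each column is either constant or one of $\beta_1,\dots,\beta_4$. Two positions that hold the same symbol of $\pi$ have the same column, and a position with a nonconstant column holds a variable.

The columns $\beta_3$ and $\beta_4$ occur once each. Their positions therefore hold two variables that occur nowhere else, which we name $y$ and $z$. Let $\xi_1,\dots,\xi_m$ be the remaining variables, some of which may be unused.

*Step 2: Counting zeros.* Cut $\pi$ at the positions that correspond to the midpoints of the copies of $D$ in (1). For $r\in[m]$, let $\pi^{(r)}$ be the piece between the $r$-th and the $(r+1)$-st cut. By Step 1, this piece contains none of $y$, $z$ and the constant $0$. Let $B$ be the $m\times m$ matrix in which $B_{rs}$ is the number of occurrences of $\xi_s$ in $\pi^{(r)}$.

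Let $W$ be $W_0$ or one of the strings $W_{s,j}$, and fix a substitution that maps $\pi$ to $W$. Note that $|W|\le\lambda+\Delta$. Suppose that a copy of $D$ is preceded by $f$ symbols in $\pi_a$. In $W$, that copy is preceded by between $f$ and $f+\Delta$ letters. The image of the first $f+\Delta$ symbols of $\pi$ has length between $f+\Delta$ and $f+2\Delta$, because no symbol is erased. The image of the cut therefore falls inside that copy of $D$, or at one of its ends.

It follows that the zeros in the image of $\pi^{(r)}$ are exactly the zeros of the $r$-th field of $W$. Let $\zeta(W)$ be the vector whose $s$-th entry is the number of zeros in the image of $\xi_s$, taken to be 0 if $\xi_s$ is unused. Writing $\mathbf 1$ for the all-ones vector and $\mathbf e_s$ for a unit vector, we get
$$B\,\zeta(W_0)=\mathbf 1,\qquad B\,\zeta(W_{s,j})=\mathbf 1+(j-1)\,\mathbf e_s .$$
The equations with $j=2$ show that $B$ is invertible and that $B^{-1}$ has integer entries. The equations with $j=3$ give
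$$\zeta(W_0)+2B^{-1}\mathbf e_s=\zeta(W_{s,3})\ge0 .$$
Since $\zeta(W_0)\in\{0,1\}^m$, every entry of $B^{-1}$ is at least $-1/2$, and hence nonnegative.

A nonnegative matrix with a nonnegative inverse has exactly one nonzero entry in each row and column. As $B$ and $B^{-1}$ are both integral, $B$ is a permutation matrix.

Thus each $\pi^{(r)}$ contains exactly one occurrence of a variable, and different pieces contain different variables. That occurrence is at the position of the $r$-th field, whose column is nonconstant. Name this variable $x_r$.

All $K$ variables are now known to have nonconstant columns. So the positions with constant columns hold constants, those with column $\beta_1$ hold variables of $X$, and those with column $\beta_2$ hold variables of $X'$. In other words, $\pi=\Pi(Q,Q')$ for some $Q\in X^+$ and $Q'\in(X')^+$.

*Step 3: Reading off the clique.* The string $C_{ij}$ has exactly $m+2$ occurrences of $D$, since all its other runs of ones have length at most 3. These occurrences must match the $m+2$ copies of $D$ in $\pi$. A substitution that maps $\pi$ to $C_{ij}$ therefore equals $\sigma_i$ on $X$ and $\sigma_j$ on $X'$.

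Consequently the last field of $C_{ij}$ contains $d_2\,\sigma_i(Q)\,d_3\,\sigma_j(Q')\,d_2$. The words $\sigma_i(Q)$ and $\sigma_j(Q')$ are clean, so these three marks are consecutive marks of the field. Hence
$$\sigma_i(Q)=A_i(b),\qquad \sigma_j(Q')=A_j(b')\qquad\text{for some }(b,b')\in E_{ij}.$$
By injectivity, $b=b_i$ depends only on $i$, and $b'=b'_j$ depends only on $j$. The case $i=j$ gives $b_i=b'_i$. The cases $i\neq j$ then show that $b_1,\dots,b_t$ form a clique.

We have shown that $G$ has a $t$-clique if and only if the longest pattern for the sample has length $\lambda$. This proves the theorem for pattern finding.

*Consistency.* Add, as negative examples, all nonempty proper subsequences of $W_0$. The string $W_0$ consists of $2m+9$ runs, so there are at most $(\lambda+1)^{2m+9}=(\log q)^{O(1)}$ of them. No $\pi_a$ generates any of them, since they are shorter than $\lambda$.

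Suppose that a pattern of length less than $\lambda$ generates $W_0$. Replacing the image of each variable by its first letter produces a proper subsequence of $W_0$, so the pattern generates a negative example. Every consistent pattern therefore has length at least $\lambda$, and one exists if and only if $G$ has a $t$-clique.

*Proper learning.* We use the reduction of Pitt and Valiant (1988). Run the learner, for at most its time bound, on the uniform distribution over the labeled sample, with $\epsilon$ equal to half the weight of one example. Here $n/\epsilon=O(q^3)$. If $G$ has a $t$-clique, then with probability at least $2/3$ the output is consistent. We accept if the output has the form (1) and Step 3 decodes it to a clique. ■

### 4.3. The Growth of the Exponent

To obtain explicit bounds we need large independent systems. Karhumäki and Plandowski (1996) construct systems of polynomial size. The following doubling argument is enough for our purposes. We include it for completeness, and do not claim it as a contribution.

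**LEMMA 5** *For $k\ge2$, $\tau(k)\ge2^{k-2}$.*

**Proof:** We construct systems of *balanced* equations, in which each unknown occurs equally often on both sides. For $k=2$, take the single equation $x_1x_2=x_2x_1$.

Given a balanced independent system of size $t$, let $P=u_1\cdots u_t$, and let $Q_e$ be $P$ with $u_e$ replaced by $v_e$. Then $\sigma_i(P)$ and $\sigma_i(Q_e)$ have the same length, and they are equal exactly when $i\ne e$.

Add an unknown $y$. For $l\in\{1,2\}$, extend $\sigma_i$ to $\sigma_{i,l}$ by mapping $y$ to $\sigma_i(P)^l$. For $e\in[t]$ and $j\in\{1,2\}$, take the balanced equation
$$y\,Q_e\,P^{3-j}=P^{3-j}\,Q_e\,y .$$
If $i\ne e$, then $\sigma_{i,l}$ maps both sides to the same power of $\sigma_i(P)$. If $l\neq j$, then $y$ and $P^{3-j}$ have the same image, so the equation is again solved. If $(i,l)=(e,j)$, the two sides are mapped to $\sigma_e(PQ_ePP)$ and $\sigma_e(PPQ_eP)$ in some order, and these differ in their second block. The $2t$ new equations are therefore independent. ■

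**COROLLARY 2** *Assume ETH. For every sufficiently large even $K$, any exponent for $K$-variable pattern finding, consistency or proper PAC learning is at least*
$$\tfrac{\kappa}{3}\,\tau(K/2-2)\ \ge\ \tfrac{\kappa}{48}\,2^{K/2}.$$
*In particular, if $\tau(K/2-2)$ is infinite, none of the three has a polynomial-time algorithm.*

**Proof:** By Theorem 4 and (∗), an exponent $c$ satisfies $3c>\kappa t$ for every integer $t$ with $\max(2,t_0)\le t\le\tau(K/2-2)$. Now apply Lemma 5. ■

Similarly, with no assumption, Theorem 3 shows that for $K\geq7$ the VC dimension is at least $(2^{K-7}-o(1))\log n$.

## 5. Noisy Data

The lower bounds of Theorem 4 rely on the output being a pattern. When the labels may be corrupted arbitrarily, independent systems give hardness for every form of hypothesis.

**THEOREM 5** *Let $t\le\tau(k)$ be an integer. If $(k+5)$-variable patterns are agnostically learnable with exponent $c\ge1$, then $t$-juntas on $\nu$ variables are PAC-learnable in time $O((\nu/\epsilon)^{c'})$, where $c'$ depends only on $c$.*

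**Proof:** Identify the $2\nu$ literals with elements of $[q]$, where $q=O(\nu)$ is a power of two. Map an assignment $x\in\{0,1\}^\nu$ to the string $w(R_x)$ of Lemma 4, where
$$R_x=[t]\times\{\text{literals that are true under }x\}.$$
On these strings, $\rho_a$ computes the disjunction of the literals $a_1,\dots,a_t$. The strings have length $O(\nu\log\nu)$. The given learner therefore competes with every clause of $t$ literals, with an exponent that depends only on $c$.

The rest follows Kearns, Schapire and Sellie (1994). Let $f$ be a $t$-junta, fix any distribution, and put $\gamma=2^{-t}/8$ and $p=\Pr[f=0]$. If $|p-1/2|\ge\gamma$, a constant function has error at most $1/2-\gamma$.

Otherwise $p\ge1/4$. Fix $t$ variables that include the relevant ones. Some assignment to them forces $f=0$ and has probability at least $2^{-t}/4=2\gamma$. The clause that is false exactly on this assignment has error at most $p-2\gamma\le1/2-\gamma$.

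Run the agnostic learner with accuracy $\gamma/2$. Then test its hypothesis and the two constant functions on a fresh sample, and keep the best. This is a weak learner with advantage $\gamma/4$ under every distribution. Boosting (Schapire, 1990b) turns it into a PAC learner whose time is a fixed polynomial in $1/\gamma$, $1/\epsilon$ and the time of the weak learner. For fixed $t$, the number $\gamma$ is a constant. ■

**Proof of Theorem 1:** Theorem 2 shows that (a) implies (b). If (b) holds and $m$ strings of length at most $n$ are shattered, then $2^m$ is bounded by a polynomial in $mn$, which gives (c). If $\tau(k)$ is infinite for some $k$, then Theorem 3 applies with every $t$, and (c) fails for $k+5$ variables. Hence (a), (b) and (c) are equivalent.

By Corollary 1, (a) implies (d), (e), (f) and (g). Suppose that $\tau(k)$ is infinite for some $k$. Under ETH, Theorem 4 and (∗) show that (d), (e) and (f) fail for $2k+4$ variables. Under the junta assumption, Theorem 5 shows that (g) fails for $k+5$ variables. ■

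## 6. Discussion

For patterns with few variables, enumerating explanations is as strong as any other method, in the following sense. Under ETH, if Angluin's problem has a polynomial-time algorithm for every $k$, then for every $k$ it is solved in polynomial time by trying all explanations of a constant number of examples. The same enumeration then also handles negative examples and arbitrary label noise.

The equivalence also suggests why the problem has resisted both algorithms and hardness proofs. Algorithms for all $k$ would, under ETH, bound the size of independent systems. An NP-hardness proof for a single $k$ would, unless P = NP, show that $\tau(k+2)$ is infinite. Either would answer the question of Culik and Karhumäki.

That question is the main one left open. By Theorem 2, finiteness of $\tau(4)$ would already give a polynomial-time algorithm for two variables. In the other direction, any proof that the VC dimension is $O(\log n)$ for every $k$ would show, with no complexity assumption, that $\tau$ is finite. It would also be interesting to remove the factor of two in the number of variables in Theorem 4, which comes from reading two stored numbers with one string.

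## Notes

1. The results hold over every fixed alphabet with at least two letters. The lower bounds use only two of the letters. In Lemma 1, one first encodes the letters by binary words of equal length.
2. The literature often allows unknowns to be erased. This changes the supremum by a factor of at most $2^k$: keep only the substitutions that erase the same set of unknowns, together with their equations, and delete those unknowns. The finiteness question is therefore the same in both versions.
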